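# A Doubly Exponential Lower Bound for Approximating Incremental Network Design with Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter, Elgindy, Ernst, Kalinowski and Savelsbergh gave a 4-approximation for incremental network design with shortest paths. We determine the time needed to lower this factor to $1+\varepsilon$. Unless NP has subexponential algorithms, no approximation scheme runs in time $|I|^{2^{o(1/\varepsilon)}}$ on directed networks of size $|I|$. This is tight, since we also give a scheme with running time $|I|^{2^{O(1/\varepsilon)}}$. Our construction further shows that a ratio of $1+c/\log^2|I|$ is NP-hard for some $c>0$, and that there is no efficient approximation scheme unless FPT = W[1]. The doubly exponential bound needs directed cycles: on acyclic networks, time $|I|^{O(1/\varepsilon^2)}$ suffices.

## 1 Introduction

Suppose that a planner adds one arc to a network in each period, and pays in each period the length of a shortest $s$–$t$ path in the network built so far. Baxter et al. [1] proved that finding the best order is NP-hard. They also gave a 4-approximation, which builds a sequence of paths as if these had no arcs in common. To get close to the optimum, one has to plan for the reuse of arcs. This is delicate, because the first path may share arcs with the second, the second with the third, and so on, so that an early choice can matter much later.

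We show how much computation such planning requires. Our main result is that a $(1+\varepsilon)$-approximation cannot be found in time $|I|^{2^{o(1/\varepsilon)}}$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, that is, unless every problem in NP can be solved in time $2^{O(n^\delta)}$ for every $\delta>0$. We complement this with a scheme that runs in time $|I|^{2^{O(1/\varepsilon)}}$. Under this assumption, the best exponent of $|I|$ is therefore itself exponential in $1/\varepsilon$.

The idea is as follows. Two parallel routes are upgraded at geometrically growing times, and the upgrades store the values of many variables. A third route zigzags between them and checks constraints along an order-preserving matching. Two different matchings would create shortcuts. If they are used at times that differ by a polynomial factor, however, then at every moment one of them is too long or the other is too slow to build. Monotone expanders let us work with a constant number of matchings. The objective value grows only with the logarithm of the time span, so the relative gap is inverse logarithmic.

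Section 2 defines the problem and Section 3 reviews related work. Section 4 prepares the constraint systems from which we reduce. The lower bounds are proved in Section 5 and the matching scheme in Section 6. Section 7 lists some remaining questions.

## 2 The Incremental Network Design Problem with Shortest Paths

An instance $I$ of the problem (INDP-SP) is a digraph with source $s$, sink $t$, and arc lengths $l_a\ge0$. Its arc set $A$ consists of existing arcs $A_e$, which contain an $s$–$t$ path, and potential arcs $A_p$. A solution is an order of $A_p$. Let $L(\tau)$ be the $s$–$t$ distance when the existing arcs and the first $\lfloor\tau\rfloor$ potential arcs are usable. With $T=|A_p|+1$, the cost of the solution is
$$\sum_{\tau=0}^{T-1}L(\tau)=\int_0^T L(\tau)\,d\tau .$$
We write OPT for the least cost and $|I|$ for the encoding length. An *approximation scheme* takes $I$ and $\varepsilon$ as input and returns a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$.

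A *link* of weight $w$ is a path of $w$ potential arcs of length zero whose inner nodes meet no other arcs. A *schedule* builds whole links one after another. If $y(e)$ is the $s$–$t$ distance when link $e$ is started, we say that $e$ *pays* $w(e)y(e)$.

**Observation 1.** Suppose that the potential arcs are partitioned into links and that the full network has an $s$–$t$ path of length zero. Then OPT is the least total payment of a schedule.

*Proof.* Take any solution and build the links one after another, in the order in which it completes them. No link is completed later than before. The payments account for all periods but the last, which costs nothing. ∎

We allow rational weights and lengths. Clearing their denominators multiplies all costs by the same number.

## 3 Literature review

The model of [1] has been studied for spanning trees [2], for maximum flows [3], and for general maximization problems [4]. In related incremental problems, random thresholds are known to improve the factor 4 of doubling to $e$ [5]. For INDP-SP we know of no published lower bound beyond the NP-hardness in [1]. The closest single-period problem is network design with distance bounds for a few pairs of nodes [6].

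Tight running times for approximation schemes are usually derived from the exponential time hypothesis or its gap version, as in [7, 8]. That hypothesis has been called into question by recently announced algorithms (see [9]), and we do not use it.

Our lower bound relies on the monotone expanders of Bourgain and Yehudayoff [10]. Lemma 1 combines them with three known ideas: routing networks in probabilistically checkable proofs [11], replacing a variable by an expander [12], and the monotonicity of replacement products [13]. Lemma 2 is a discrete version of a device for making homeomorphisms bi-Lipschitz [14].

Our scheme restarts at shifted geometric times, as Sitters [15] does for latency problems. It then adapts the guillotine cuts that Lochet, Ramanujan and Saurabh [16] and Amiri [17] use for disjoint shortest paths.

## 4 A Class of Constraint Systems

A *monotone matching* is a list of pairs $(p_1,q_1),(p_2,q_2),\dots$ with $p_1<p_2<\cdots$ and $q_1<q_2<\cdots$. A *monotone system* has variables $1,\dots,W$, where $W\ge2$, with explicitly listed nonempty domains, and some monotone matchings on these variables. Each pair carries a constraint, given as a list of allowed pairs of values. Let $\nu$ be the least number of constraints violated by an assignment.

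We use three published facts.

**(F1)** [18] Consider formulas in which each clause has exactly three literals and each variable occurs exactly five times. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\delta_0$ of the clauses.

**(F2)** [19] Write $0,\dots,m^r-1$ in base $m$, with digit 1 least significant. Every permutation of these numbers is a product of $2r-1$ permutations, of which the $i$-th changes only digit $\min\{i,2r-i\}$. The factors can be found in time polynomial in $m^r$ by bipartite edge colouring.

**(F3)** [10] There are constants $d_0,m_0$ and $c_0>0$ with the following property. For every $m\ge m_0$ there are $d_0$ strictly increasing partial maps $\psi$ of $\{0,\dots,m-1\}$ into itself such that $|\bigcup_\psi\psi(B)|\ge(1+c_0)|B|$ whenever $|B|\le m/2$.

A partial increasing map is determined by its domain and range. Hence exhaustive search finds the maps in (F3) in time $2^{O(m)}$.

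**Lemma 1.** Let $m\ge m_0$ be a multiple of 15, let $r\ge2$, and let $N=m^r$. A formula as in (F1) with at most $N$ literal occurrences can be turned, in time $2^{O(m)}N^{O(1)}$, into a monotone system with $d_0+1$ matchings and $W=(2r-1)N$ variables. If the formula is satisfiable then $\nu=0$. In the other case of (F1), $\nu=\Omega(N)$.

*Proof.* Call the literal occurrences *wires*. By taking disjoint copies of the formula, we may assume that there are between $N/2$ and $N$ of them. Append idle wires to obtain exactly $N$. Apply (F2) to the permutation that takes the wires sorted by variable to the wires sorted by clause.

A *line* of layer $i$ is a set of $m$ positions that differ only in digit $\min\{i,2r-i\}$. The $i$-th factor permutes the wires within each line of layer $i$. As 15 divides $m$, the wires of a variable lie in one line of the first layer, and the wires of a clause lie in one line of the last layer.

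The variables of the system are the pairs $(i,p)$ of a layer and a position, in lexicographic order. A value of $(i,p)$ assigns bits to all $m$ wires in the line of layer $i$ through $p$. In the first layer, wires of the same formula variable must receive equal bits. In the last layer, the bits must satisfy the clauses in the line. There are two types of constraints.

1. For each map $\psi$ in (F3), the variables $(i,p)$ and $(i,p')$ are equal whenever $p'$ arises from $p$ by applying $\psi$ to the digit of layer $i$.
2. The variables $(i,p)$ and $(i+1,p)$ agree on the wire that is at position $p$ after the $i$-th factor.

Each $\psi$ gives one monotone matching, and the second type gives one more. A satisfying truth assignment satisfies all constraints.

Conversely, take an assignment that violates $\nu$ constraints, and choose a most frequent value in each line. Any other value occupies a set $B$ of at most $m/2$ positions of the line. By (F3), at least $c_0|B|$ violated constraints of the first type start in $B$. So at most $\nu/c_0$ variables differ from the chosen values.

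After resetting these variables, at most $(1+2/c_0)\nu$ constraints of the second type are violated. The first layer now defines a truth assignment. Every clause that it falsifies has a wire whose bit changes at one of these violated constraints. Therefore $(1+2/c_0)\nu\ge\delta_0N/6$. ∎

Next we make the matchings evenly spaced. A *two-row system* has two ordered rows $X$ and $Y$ of variables, and each pair $(p_i,q_i)$ of a monotone matching joins position $p_i$ of $X$ to position $q_i$ of $Y$. The *gaps* of this pair are $p_i-p_{i-1}$ and $q_i-q_{i-1}$, where $p_0=q_0=0$.

**Lemma 2.** A monotone system with $d-1$ matchings can be turned, in polynomial time, into a two-row system with $d$ matchings and at most $4(W+1)$ variables such that:

1. every matching pairs the last variables of the two rows, and all gaps are at most $2d$;
2. the new system is satisfiable if $\nu=0$, and every assignment violates at least $\nu/d$ of its constraints.

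*Proof.* Let $X$ and $Y$ be copies of the variables. Let the old matchings run from $X$ to $Y$, and add the identity matching with equality constraints. This gives property 2, since a violated equality affects at most $d-1$ old constraints. From now on we add only *dummy* variables, which have a single value, and pairs that allow all values.

Append a dummy to each row, and pair these two dummies in every matching. We will insert $\mu(u)-1$ further dummies immediately before each variable $u$. Start with $\mu\equiv1$. As long as some $u$ lies in a pair whose resulting gap in the *other* row exceeds $2d\,\mu(u)$, increase $\mu(u)$ by one.

Gaps never decrease. So $\mu(u)$ is always at most $1$ plus $1/(2d)$ times the sum of the opposite gaps of the pairs containing $u$. The gaps of one matching, in both rows together, add up to $\sum_u\mu(u)$. Hence
$$\sum_u\mu(u)\le 2(W+1)+\tfrac12\sum_u\mu(u),$$
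and the process stops with at most $4(W+1)$ variables.

Now the two gaps $g\le g'$ of any pair satisfy $g'\le2dg$. Divide the longer gap into $g$ nonempty intervals of size at most $2d$, and pair their last variables with the successive variables of the shorter gap. The last of these pairs is the original one. ∎

## 5 Complexity

Fix $d$, and take a two-row system from Lemma 2 with matchings $M_1,\dots,M_d$. Its variables, together with one new dummy $O$, are called *cells*. Let $n$ be the number of cells, and put
$$\eta=1/400,\qquad C=4800\,d(2d+1),\qquad J=\lceil\log_2n\rceil .$$

**Routes and stages.** A *route* is a sequence of cells starting with $O$. Route $X$ continues with the row $X$, and route $Y$ with the row $Y$. Route $M_j$ continues with $X_{p_1},Y_{q_1},X_{p_2},Y_{q_2},\dots$, where $(p_i,q_i)$ are the pairs of $M_j$.

There are $R=d(4J+1)$ *stages*, grouped into $d$ consecutive *phases*. Each stage has a route. In phase $j$ the routes are
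$$\underbrace{X,Y,\dots,X,Y}_{2J},\ M_j,\ \underbrace{X,Y,\dots,X,Y}_{2J}.$$
Let $n_k$ be the number of cells on the route of stage $k$. By Lemma 2(1), $n/(2d+1)\le n_k\le n$. Two successive stages whose routes contain a given cell differ by at most 3.

**The network.** For each cell $u$ and each value $x$ of $u$ there is a *track* $(u,x)$. It is a directed path that has two links of weight $C^k/n_k$ for each stage $k$ whose route contains $u$, in increasing order of $k$. The links in the same position on the different tracks of $u$ form a *slot*. Thus stage $k$ has $2n_k$ slots. The source $s$ is the first node of the track of $O$.

Let $v$ follow $u$ on the route of stage $k$. Consider values $x$ of $u$ and $x'$ of $v$. If this route is $M_j$ and $(u,v)$ is a pair of $M_j$, we require $(x,x')$ to be allowed by its constraint. For all such $x,x'$ we add two existing arcs of stage $k$, both ending at the first node of track $(v,x')$:

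- a *long* arc of length $2C^{-k}/n_k$, from the end of the first stage-$k$ link of track $(u,x)$;
- a *short* arc of length $C^{-k}/n_k$, from the end of the second stage-$k$ link of that track.

For the last cell of the route, these arcs end at $t$.

Finally, there are $R+1$ separate $s$–$t$ paths called *bypasses*. Bypass 0 is an existing arc of length $2C^{-1}$. For $k\ge1$, bypass $k$ is a link of weight $10C^k$ followed by an existing arc. This arc has length $2C^{-k-1}$ if $k<R$, and length zero if $k=R$.

We have $C^R=n^{O(1)}$, and the $n_k$ take at most $d+2$ different values. So the instance has polynomial size after clearing denominators, and Observation 1 applies.

**Paths.** Tracks can be entered only at their first nodes. Every $s$–$t$ path $P$ other than a bypass is therefore a sequence of *hops*, each consisting of an initial part of a track and one existing arc.

Fix a stage $k$. A hop is *short* or *long* if it ends with such an arc of stage $k$, and *foreign* otherwise. A short hop of $P$ is *clean* if it ends at $t$ or is followed by another short hop. Let $\beta_k(P)$ be the number of cells on the route of stage $k$ from which $P$ has no clean hop. For a bypass, put $\beta_k(P)=n_k$.

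**Lemma 3.** Let $S$ be a set of track links that meets $o$ slots of stage $k$. Let $zC^k$ be the total weight of its links of stages above $k$. If $P$ is not a bypass and all its links lie in $S$, then
$$C^k\,l(P)\ge3-\frac{o}{n_k}-\eta z\qquad\text{and}\qquad C^k\,l(P)\ge1+\frac{\beta_k(P)}{2n_k}-\eta z .$$

*Proof.* Let the route of stage $k$ be $u_0,\dots,u_{n_k-1}$, and put $u_{n_k}=t$. Let $M$ be the matching of the phase that contains $k$. Its $i$-th *segment* consists of positions $p_{i-1}+1,\dots,p_i$ of $X$ and positions $q_{i-1}+1,\dots,q_i$ of $Y$. Add $\{O\}$ and $\{t\}$ as first and last segments. Each of the routes $X$, $Y$ and $M$ visits the segments in order and has between 1 and $2d$ cells in each inner segment.

Put $\phi(u_i)=i$. For any other cell $u$, let $\phi(u)$ be the least $i$ such that $u_i$ lies in the segment of $u$. A hop of a stage with route $X$, $Y$ or $M$ raises $\phi$ by at most $4d$. Every other hop raises $\phi$ by at most $n$, and its stage differs from $k$ by more than $2J$.

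Let $w^+(h)$ be the weight of the links of stages above $k$ on a hop $h$. Define its *price* as
$$\pi(h)=n_k\bigl(C^k\,l(h)+\eta\,C^{-k}w^+(h)\bigr).$$
The prices along $P$ add up to at most $n_k(C^kl(P)+\eta z)$. Short hops have price 1 and long hops have price 2.

A hop of a stage $k'\ne k$ has length at least $C^{-k'}/n_{k'}$ and contains a link of weight $C^{k'}/n_{k'}$. Using the length if $k'<k$ and the link if $k'>k$, we get
$$\pi(h)\ge\frac{\eta\,C^{|k-k'|}}{2d+1}=12d\,C^{|k-k'|-1}.$$
Since $C^{2J}\ge n$, every foreign hop has price at least 3, and at least three times the amount by which it raises $\phi$.

Assign each $i\in\{0,\dots,n_k-1\}$ to one hop of $P$ that goes from $\phi\le i$ to $\phi>i$. Let $a(h)$ be the number of indices assigned to $h$. If $i$ is assigned to a short or long hop, then that hop leaves $u_i$, and $S$ meets two slots or at least one slot of $u_i$ in stage $k$, respectively. Foreign hops have price at least $3a(h)$. So the prices add up to at least $3n_k-o$, which is the first inequality.

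Suppose that $P$ has no clean hop from $u_i$. Then $i$ is assigned either to a hop that is not short, or to the short hop just before one that is not short. Hence
$$\beta_k(P)\le\sum_{h\text{ not short}}\bigl(a(h)+1\bigr)\le2\sum_h\bigl(\pi(h)-a(h)\bigr).$$
As $\sum_ha(h)=n_k$, the second inequality follows. ∎

**Schedules.** We first locate the bypasses in an optimal schedule.

**Lemma 4.** An optimal schedule builds the bypasses in increasing order and starts bypass $k$ by time $90C^k$. Bypass $k$ and all links before it satisfy $y(e)\ge C^{-k}/2$.

*Proof.* Suppose that $e$ is started by time $90C^k$ and not after bypass $k$. No bypass with index at least $k$ is then complete, since those with larger index weigh more than $90C^k$. The earlier bypasses have length at least $2C^{-k}$, and Lemma 3 applies with $z\le90$. Thus $y(e)\ge C^{-k}/2$.

By induction, bypass $k-1$ is complete by time $100C^{k-1}<10C^k$, so bypass $k$ comes after it. Let $U$ be the set of links between these two bypasses that have $y(e)\ge C^{-k}/2$. Move bypass $k$ directly behind bypass $k-1$. It then pays at most 20. The payments of $U$ fall by at least $w(U)C^{-k}/4$, and no other payment rises. Optimality gives $w(U)\le80C^k$.

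The first link after bypass $k-1$ that is not in $U$ therefore starts by time $90C^k$. By the first paragraph, this link must be bypass $k$. ∎

**Proposition 1.** Fix the number of matchings. A monotone system can be turned, in polynomial time, into an instance of INDP-SP with at least $W$ arcs and a number $H>0$. If $\nu=0$ then $\mathrm{OPT}\le H$, and in all cases
$$\mathrm{OPT}\ge\Bigl(1+\Omega\Bigl(\frac{\nu}{W\log W}\Bigr)\Bigr)H .$$

*Proof.* Use the network above, and let $H=\sum_{k=1}^RH_k$, where
$$H_k=10+\frac1{n_k}\sum_{o=0}^{2n_k-1}\min\Bigl\{2,\,3-\frac{o}{n_k}\Bigr\}\le14 .$$

Suppose that $\nu=0$, and use the tracks of a satisfying assignment. For $k=1,\dots,R$, build their first links of stage $k$, then their second links of stage $k$, and then bypass $k$. Bypass $k-1$ keeps the distance at most $2C^{-k}$. Once the first links are built, the route of stage $k$ gives a path of exactly this length, and each second link shortens it by $C^{-k}/n_k$. So stage $k$ pays at most $H_k$. The remaining links are built last and pay nothing.

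For the lower bound, take an optimal schedule. Let $P_k$ be a shortest usable path when bypass $k$ is started, and write $\beta_k=\beta_k(P_k)$. Let $z_kC^k$ be the weight of the track links of stages above $k$ that precede bypass $k$. We give *charges* to some of the links.

- Bypass $k$ is charged $10\bigl(1+\beta_k/(2n_k)-\eta z_k\bigr)$.
- Suppose that $e$ is the first link built in a slot of stage $k$, and that it precedes bypass $k$. If $o$ slots of stage $k$ were met before $e$, then $e$ is charged $\bigl(\min\{2,3-o/n_k\}-\eta z_k\bigr)/n_k$.

All other charges are zero. By Lemmas 3 and 4, no charge exceeds the payment of its link. Let $E$ be the total payment minus the total charge.

A cell with a clean hop in $P_k$ has both of its stage-$k$ slots met before bypass $k$. So at most $2\beta_k$ terms of the sum in $H_k$ are missing from the charges, and each of them contributes at most $2/n_k$. Consequently,
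$$\mathrm{OPT}\ge H+\sum_k\frac{\beta_k}{n_k}-12\eta\sum_kz_k+E. \tag{1}$$

Consider a link $e$ that contributes to some $z_k$, and let $k$ be the least such index. It contributes at most $2w(e)C^{-k}$ to the sum of all the $z$'s. It pays at least $w(e)C^{-k}/2$ by Lemma 4. Since its stage exceeds $k$, its charge is at most $2w(e)C^{-k-1}\le w(e)C^{-k}/4$. Hence $E\ge\frac18\sum_kz_k$, and (1) gives
$$\mathrm{OPT}\ge H+\frac1n\sum_k\beta_k+\frac E2. \tag{2}$$

Call a cell $u$ *stable* if both of the following hold.

1. For every stage $k$ whose route contains $u$, the path $P_k$ has a clean stage-$k$ hop from $u$.
2. All short stage-$k$ hops from $u$ in $P_k$, over all $k$, use the same track.

At most $\sum_k\beta_k$ cells fail the first condition. If a cell fails only the second, then two such hops, of stages $k\le k'\le k+3$, use different tracks. Tracks are traversed from their beginning, so two links in one stage-$k$ slot of this cell precede bypass $k'$. The later of them has no charge, and by Lemma 4 it pays at least $1/(2C^3n)$. By (2), the number of unstable cells is thus at most $4C^3n(\mathrm{OPT}-H)$.

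Give each stable cell the value of its track, and give the other cells arbitrary values. Let $(u,v)$ be a pair of $M_j$ with both cells stable, and let $k$ be the stage with route $M_j$. The clean hop of $P_k$ from $u$ enters a track of $v$, and the next hop leaves this track by a short arc. So the constraint on $(u,v)$ is satisfied.

Each cell lies in at most $d$ pairs. By Lemma 2,
$$\nu/d\le4dC^3n(\mathrm{OPT}-H).$$
Since $n=O(W)$ and $H\le14R=O(\log W)$, the claim follows. ∎

**Theorem 1.** The following statements hold for INDP-SP on directed networks.

(a) Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is no approximation scheme with running time $|I|^{2^{o(1/\varepsilon)}}$.

(b) For some constant $c>0$, it is NP-hard to approximate OPT within a factor $1+c/\log^2|I|$.

(c) Unless FPT = W[1], there is no approximation scheme with running time $f(\varepsilon)|I|^{O(1)}$ for any computable $f$.

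*Proof.* Take a formula as in (F1) with $n_0$ literal occurrences. Lemma 1 and Proposition 1 produce an instance in time $2^{O(m)}N^{O(1)}$. Its optimum separates the two cases of (F1) by a factor $1+\Omega(1/(r\log N))$.

For (a), fix $r\ge2$, and let $m$ be the least multiple of 15 that is at least $\max\{m_0,n_0^{1/r}\}$. Then $N=O(n_0)$ and $|I|=2^{O(n_0^{1/r})}$, and a suitable $\varepsilon=\Theta(1/\log n_0)$ distinguishes the two cases. The supposed scheme would do this in time
$$|I|^{2^{o(\log n_0)}}=2^{\,n_0^{1/r+o(1)}}.$$
Since $r$ is arbitrary and the problem in (F1) is NP-hard, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ follows.

For (b), fix $m$ and take $r=\max\{2,\lceil\log_mn_0\rceil\}$. The reduction is polynomial, and $r\log N=O(\log^2|I|)$.

For (c), we encode the W[1]-hard problem $k$-Clique on a grid, as in [7]. The variables are the pairs $(i,j)\in\{1,\dots,k\}^2$ in lexicographic order. A value of $(i,j)$ is an ordered pair of vertices, which must be equal if $i=j$ and adjacent otherwise. The variables $(i,j)$ and $(i,j+1)$ must agree in the first vertex, and $(i,j)$ and $(i+1,j)$ must agree in the second. These constraints form two monotone matchings, and $\nu=0$ exactly when a $k$-clique exists. By Proposition 1, a suitable $\varepsilon=\Theta(1/(k^2\log k))$ decides this. ∎

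## 6 Approximation Algorithm

We now show that Theorem 1(a) is tight. Let $\varepsilon=1/K$ for an integer $K\ge2$. We may assume $K\le T$, since otherwise all orders can be tried in time $|I|^{O(K)}$.

**Blocks.** Consider the times $\tau_j=(1+\varepsilon)^j$ that are less than $T$, for $j\ge0$. Let $L$ be the distance function of an optimal solution, and let $P_j$ be a shortest usable path in that solution at time $\tau_j$. Then $P_0\cup\dots\cup P_j$ has at most $\tau_j$ potential arcs. As $L$ is nonincreasing,
$$L(0)+\sum_j\varepsilon\tau_j\,l(P_j)\le(1+\varepsilon)\mathrm{OPT}. \tag{3}$$

Choose a residue modulo $K^2$ and *mark* the indices with this residue. Cutting after every marked index divides the indices into *blocks* of size at most $K^2$. Put $\alpha_j=(1+\varepsilon)\tau_j$ if $j$ is marked, and $\alpha_j=\varepsilon\tau_j$ otherwise. The average of $\alpha_j$ over all residues is $(1+\varepsilon)\varepsilon\tau_j$. So for some residue,
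$$\sum_j\alpha_j\,l(P_j)\le(1+\varepsilon)\sum_j\varepsilon\tau_j\,l(P_j). \tag{4}$$
The algorithm tries every residue and keeps the best solution.

Fix a block with $b$ indices, and let $\Lambda=\sum_j\alpha_jl(P_j)$, summed over the block. Call $s$–$t$ paths $Q_j$, one for each index of the block, *admissible* if for each $j$ the paths with indices up to $j$ together contain at most $(1+\varepsilon)\tau_j$ potential arcs. Their *value* is $\sum_j\alpha_jl(Q_j)$.

**Lemma 5.** There are admissible paths $Q_j$ of value at most $(1+\varepsilon)\Lambda$ with the following property. Their nodes can be split recursively into two parts, until no part contains an arc of any $Q_j$, so that each part is entered or left at most $2^{O(K)}$ times by the paths.

*Proof.* Let $\tau$ be the first time of the block, and let $\alpha$ be the sum of its $\alpha_j$. Define positive arc weights
$$\rho(a)=\frac1{|A|}+\frac{[a\in A_p]}{\varepsilon\tau}+\frac{\alpha\,l_a}{\varepsilon\Lambda}.$$
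If $\Lambda=0$, delete the arcs of positive length and omit the last term. Within the block we have $\tau_j\le e^K\tau$, $\alpha\le2K^2e^K\tau$ and $l(P_j)\le K\Lambda/\tau$. Therefore $\sum_j\rho(P_j)\le\kappa:=4K^6e^K$.

For an arc set $F$, let $Q_j(F)$ be a $\rho$-shortest $s$–$t$ path in $P_j\cup F$. Choose $F$ to minimize
$$\kappa\,\rho(F)+\sum_j\rho(Q_j(F)),$$
and put $Q_j=Q_j(F)$. Comparison with $F=\emptyset$ shows that $\rho(F)\le1$. So $F$ has at most $\varepsilon\tau$ potential arcs and total length at most $\varepsilon\Lambda/\alpha$. This proves admissibility and the bound on the value.

Let $\operatorname{dist}$ denote $\rho$-distance in the network. Adding a shortest $u$–$v$ path to $F$ cannot improve the minimum. Hence
$$\rho(Q_j[u,v])\le(\kappa+1)\operatorname{dist}(u,v)$$
whenever $u$ precedes $v$ on $Q_j$. For every node $x$ on one of the paths, define
$$f_j(x)=\min_{u\in Q_j}\bigl\{\rho(Q_j[s,u])+(\kappa+1)\operatorname{dist}(u,x)\bigr\}.$$
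Then $f_j(x)=\rho(Q_j[s,x])$ for $x$ on $Q_j$. Along any arc $a$ of the paths, $f_j$ rises by at most $(\kappa+1)\rho(a)$.

Let $Z$ be a part that contains an arc of some path. Choose $i$ so that the range of $f_i$ on $Z$ has the largest width, say $\Delta>0$. For each $j$, the subpath of $Q_j$ between its first and last nodes in $Z$ has $\rho$-weight at most $\Delta$.

Choose a threshold uniformly in the range of $f_i$ on $Z$. In expectation, this subpath crosses the threshold upwards at most $\kappa+1$ times, and hence crosses it at most $2\kappa+3$ times in all. At most two further arcs of $Q_j$ touch $Z$. So for some threshold $\sigma$, the arcs of the paths that touch $Z$ cross $\sigma$ at most $b(2\kappa+5)$ times in total. Split $Z$ into the nonempty parts $f_i\le\sigma$ and $f_i>\sigma$.

Every part is described by at most $2b$ threshold inequalities, namely the latest one for each function and direction. An arc that enters or leaves the part crosses one of these thresholds. It also touches the larger part for which that threshold was chosen. Thus the paths enter or leave the part at most $2b^2(2\kappa+5)=2^{O(K)}$ times. ∎

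**Solving a block.** A *pattern* is a list of at most $\Gamma$ triples $(j,u,v)$, each asking for a $u$–$v$ walk with index $j$. A *profile* is a vector with entries in $\{0,\dots,|A_p|\}$, one for each index of the block. Its $j$-th entry is an upper bound on the number of distinct potential arcs used by the walks with indices up to $j$. For each pattern and profile we tabulate the least value that can be obtained from the following rules.

1. The empty pattern has value zero and profile zero.
2. An arc $a=(u,v)$ and a nonempty set $B$ of indices give the pattern $\{(j,u,v):j\in B\}$ with value $\sum_{j\in B}\alpha_jl_a$. The $j$-th profile entry is 1 if $a\in A_p$ and $j\ge\min B$, and 0 otherwise.
3. Two patterns may be joined, adding their values and their profiles.
4. Two triples $(j,u,v)$ and $(j,v,x)$ may be replaced by $(j,u,x)$.

The rules never underestimate the number of potential arcs, and walks can be shortened to paths. For $\Gamma\ge b$ there are $|I|^{O(\Gamma)}$ table entries. Values are nonnegative and additive, so no entry needs to repeat along a branch of a derivation. Repeated application of the rules therefore fills the table in time $|I|^{O(\Gamma)}$. We return a best entry for the pattern $\{(j,s,t)\}_j$ among the profiles whose $j$-th entry is at most $(1+\varepsilon)\tau_j$ for all $j$.

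To each part in Lemma 5, associate the pattern of the maximal nontrivial subpaths of the $Q_j$ inside it. This pattern is empty for the final parts. For any other part, it arises by joining the patterns of its two halves and of the arcs between them, and then applying rule 4. Each arc is counted exactly once. So for a suitable $\Gamma=2^{O(K)}$, the table yields admissible paths of value at most $(1+\varepsilon)\Lambda$.

If the network is acyclic, take $Q_j=P_j$ and split the nodes into intervals of a topological order. Each path meets an interval in at most one subpath and crosses each split at most once. In this case $\Gamma=3b\le3K^2$ suffices.

**Theorem 2.** INDP-SP has an approximation scheme with running time $|I|^{2^{O(1/\varepsilon)}}$. On acyclic networks it has one with running time $|I|^{O(1/\varepsilon^2)}$.

*Proof.* Solve every block. Build the potential arcs of the returned paths $Q_0,Q_1,\dots$ in this order, followed by all remaining arcs. Put
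$$\sigma_j=\tau_j+\sum_{i<j,\ i\text{ marked}}\tau_i .$$
By admissibility, $Q_j$ is usable from time $(1+\varepsilon)\sigma_j$ on. We have $\sigma_0=1$ and $\sigma_{j+1}-\sigma_j=\alpha_j$, and the $\sigma$-value following the last index is at least $T$. For the residue satisfying (4), the cost is therefore at most
$$(1+\varepsilon)\Bigl(L(0)+\sum_j\alpha_j\,l(Q_j)\Bigr)\le(1+\varepsilon)^4\,\mathrm{OPT},$$
where we used the block guarantees, (4) and (3). Rescaling $\varepsilon$ completes the proof. ∎

## 7 Conclusions and Extensions

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the running time $|I|^{2^{O(1/\varepsilon)}}$ is optimal for approximating INDP-SP, in the sense that the $O(1/\varepsilon)$ cannot be replaced by $o(1/\varepsilon)$. The difficulty comes from directed cycles, since on acyclic networks the exponent is at most quadratic in $1/\varepsilon$. The lower bounds also hold for the multi-commodity extension proposed in [1], which contains INDP-SP as a special case.

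Our NP-hardness threshold is $1+c/\log^2|I|$. One logarithm comes from the depth of the routing network. By Proposition 1, NP-hardness of a constant gap for monotone systems with a fixed number of matchings would raise the threshold to $1+c/\log|I|$.

We have not determined the best exponent for acyclic networks. Our construction also uses the directions of the arcs, so we make no claim about undirected networks.
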